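# Decision-independent worst-case distributions for two-stage ambiguous recourse models under general moment information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-stage continuous recourse models with independent random parameters, mean-MAD information gives worst-case and best-case distributions that do not depend on the first-stage decision. We ask which finite lists of moment conditions, on a compact convex support, have this property for all data and all such models. We show that a continuous convex dispersion measure can be prescribed in such a list only if it is piecewise affine, and that the best case also requires the probability of each piece.

For $n$ dependent parameters on a box, entering the constraints, we relax the property: one distribution and its inflation by a factor $\kappa$ about the mean must enclose the worst-case expected costs of every decision. If the means stay away from the boundary, the least number of moment inequalities that achieves this is $e^{C+o(n)}$, where $C$ is the total Shannon capacity of $n$ explicit binary channels. Finally, let all parameters have the same fixed mean $p$ and MAD on $[0,1]$, and add $k$ moment inequalities to the means and MAD upper bounds. For $\ln n\ll\ln k\ll n$, the best possible factor is $(1+o(1))\sqrt{n/(8p(1-p)\ln k)}$.

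**Keywords:** Stochastic programming, Ambiguous, Recourse, Mean absolute deviation, Convex order

## 1. Introduction

A planner who knows only a few statistics of future demands or prices may protect herself by minimizing the worst-case expected costs over all distributions consistent with those statistics. Usually every decision has its own worst-case distribution. It is much more convenient if a single distribution is the worst for all decisions. The ambiguous problem is then an ordinary recourse model, and one stress test serves every plan.

Postek, Romeijnders, den Hertog, and van der Vlerk (2019), referred to as PRHV19, obtain this property for continuous recourse from the bounds of Ben-Tal and Hochman (1972). They assume that the parameters are independent, and that for each of them the support, the mean $\mu$, the mean absolute deviation (MAD) $d$, and the probability $\beta$ of being at least $\mu$ are known. In this paper we ask the converse question. Could other statistics replace $d$ and $\beta$, and how many statistics does it take to replace independence?

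The literature provides several sufficient conditions. Madansky (1959) uses only means and supports of independent parameters. Frauendorfer (1988) removes independence by using all $2^n$ multilinear moments, and Frauendorfer (1992) uses probabilities and conditional means on simplices. Van Eekelen, den Hertog, and van Leeuwaarden (2022) explain by duality why the MAD is easier to handle than the variance. Long, Qi, and Zhang (2024) allow arbitrary dependence for supermodular recourse functions, and Agrawal, Ding, Saberi, and Ye (2012) bound the loss from ignoring dependence for structured costs. Leclère (2026) proves a converse theorem for a different property, the exactness of affine decision rules. To our knowledge, it has not been determined what information a decision-independent worst case requires, either exactly or approximately.

Our contributions are as follows.

- We characterize the exact information on continuous convex statistics that has a decision-independent worst case. We also show that the best case needs a statistic like $\beta$ (Theorems 1 and 2).
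- For dependent parameters on a box, with means away from the boundary, we determine the exponential growth rate of the number of moment inequalities needed for decision independence within a factor $\kappa$ (Theorem 3).
- For identical means and MAD bounds, we determine the best factor achievable with $k$ further moment inequalities when $\ln n\ll\ln k\ll n$, including its constant (Theorem 4).

The tools behind Theorems 3 and 4 come from convex geometry and information theory. The order $\sqrt{n/\ln k}$ is familiar, up to logarithms, from approximation by polytopes with $k$ vertices (Barvinok, 2014). Such polytopes are commonly built by hitting all heavy caps with a random sample; see, e.g., Naszódi, Nazarov, and Ryabogin (2020). Dyer, Füredi, and McDiarmid (1992) describe convex hulls of random cube vertices by relative entropy, and Gandikota, Kane, Maity, and Mazumdar (2021) use convex hulls for unbiased quantization. Capacity appears as the cost of simulating a channel in Bennett, Shor, Smolin, and Thapliyal (2002). What is new here is that these quantities govern moment ambiguity sets, with arbitrary statistics and no limit on the number of scenarios.

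Section 2 treats exact decision independence and Section 3 the approximate version. Section 4 applies the results to mean-MAD information, and Section 5 concludes. One lemma is proved in Appendix A.

## 2. Ambiguous recourse models under general moment information

Let $\mathcal Z\subset\mathbb R^n$ be compact and convex, and fix a mean $\mu$ in its interior. A *statistic* is a bounded Borel function on $\mathcal Z$. Like the MAD, it may depend on $\mu$. Given statistics $\phi_1,\dots,\phi_k$ and a true distribution $\mathbb P^\star$ on $\mathcal Z$ with mean $\mu$, the ambiguity set is

$$\mathcal P(\mathbb P^\star)=\{\mathbb P \text{ on }\mathcal Z:\ \mathbb E_{\mathbb P}[z]=\mu,\ \ \mathbb E_{\mathbb P}[\phi_j]\le \mathbb E_{\mathbb P^\star}[\phi_j],\ j=1,\dots,k\}.\tag{1}$$

An exact expectation is imposed by listing both $\phi$ and $-\phi$. We write $V$ for the linear span of the statistics and the affine functions, so that $\dim V\le k+n+1$. A function is *controlled* if it is a nonnegative combination of the statistics plus an affine function.

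The second-stage value function is

$$v(x,z)=\inf_{y\ge0}\{q(z)^\top y: Wy=h(z)-T(z)x\},\qquad x\in X,$$

where $q$, $h$, and $T$ are affine and $X$ is polyhedral. We assume that $v$ is finite for all $x\in X$ and $z\in\mathbb R^n$. The model has *uncertain constraints* if $q$ is constant, and then $v$ is convex in $z$. It has *uncertain costs* if $h$ and $T$ are constant, and then $v$ is concave in $z$.

**Definition 1.** Let $\kappa\ge1$. An ambiguity set $\mathcal P$ has a *decision-independent worst case within factor $\kappa$* if for every model with uncertain constraints there is a distribution $\mathbb Q$ on $\mathcal Z$ with mean $\mu$ such that

$$\mathbb E_{\mathbb Q}[v(x,z)]\le\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[v(x,z)]\le \mathbb E_{\mathbb Q}[v(x,\mu+\kappa(z-\mu))]\quad\text{for all }x\in X.\tag{2}$$

For $\kappa=1$ we omit the factor. A *decision-independent best case* is defined in the same way, with $\kappa=1$ and an infimum. A list of statistics has one of these properties if $\mathcal P(\mathbb P^\star)$ has it for every $\mathbb P^\star$ with mean $\mu$.

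Under (2), two standard recourse models enclose the optimal value of the ambiguous model. As in PRHV19, $\mathbb Q$ need not belong to $\mathcal P$. Although $\mathbb Q$ may depend on the model, nothing is gained by this.

**Lemma 1.** *(i) $\mathcal P$ has a decision-independent worst case within factor $\kappa$ if and only if a single $\mathbb Q$ on $\mathcal Z$ with mean $\mu$ satisfies*

$$\mathbb E_{\mathbb Q}[f(z)]\le\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[f(z)]\le \mathbb E_{\mathbb Q}[f(\mu+\kappa(z-\mu))]\tag{3}$$

*for all convex $f:\mathbb R^n\to\mathbb R$.*

*(ii) $\mathcal P$ has a decision-independent best case if and only if a single such $\mathbb Q$ satisfies $\mathbb E_{\mathbb Q}[f]=\inf_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[f]$ for all convex $f$. This is also equivalent to a decision-independent worst case for all models with uncertain costs.*

*In (ii), and in (i) with $\kappa=1$, $f$ may be any continuous convex function on $\mathcal Z$.*

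**Proof.** Sufficiency is immediate. For necessity, take polyhedral functions $f_j=\max_l\ell_{jl}$, $j=1,\dots,J$, with $\ell_{jl}$ affine. Let $X=\mathbb R^J_+$ and

$$v(x,z)=\min\{y: y\ge \ell_{jl}(z)-x_j\ \text{ for all } j,l\}=\max_j\{f_j(z)-x_j\}.$$

If $x_j=0$ and the other components of $x$ are large, then $v(x,\cdot)=f_j$ on $\mu+\kappa(\mathcal Z-\mu)$. Hence one $\mathbb Q$ serves any finite family of polyhedral convex functions. The conditions on $\mathbb Q$ are weakly closed, so by compactness one $\mathbb Q$ serves them all. Continuous convex functions on a compact convex set are uniform limits of polyhedral ones.

The argument for the infimum is the same. For uncertain costs, use

$$v(x,z)=\min_{y\ge0}\Big\{-\sum_{j,l}\ell_{jl}(z)y_{jl}:\sum_l y_{jl}=x_j\text{ for all }j\Big\}=-\sum_jx_jf_j(z).\qquad\square$$

We use two facts repeatedly. The first is a theorem of Strassen (1965): if compactly supported distributions satisfy $\mathbb E_{\mathbb P}[f]\le\mathbb E_{\mathbb P'}[f]$ for all convex $f$, then there exist $Z\sim\mathbb P$ and $Z'\sim\mathbb P'$ with $\mathbb E[Z'\mid Z]=Z$.

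For the second, call a finitely supported signed measure $\sigma$ *invisible* if it integrates every function in $V$ to zero. Suppose that $\sigma$ is invisible and supported in a set $A\subset\mathcal Z$ with $\mu\in\operatorname{int}\operatorname{conv}A$. Then some finitely supported distribution $\mathbb P_0$ on $A$ has mean $\mu$ and charges every atom of $\sigma$. For small $t>0$,

$$\mathbb P_\pm=\mathbb P_0\pm t\sigma\tag{4}$$

are distributions with mean $\mu$. They define the same ambiguity set, and both belong to it.

### 2.1. Worst-case expectation

We call $z\in\mathcal Z$ a *vertex* of a convex function $g$ on $\mathcal Z$ if $(z,g(z))$ is an extreme point of its epigraph.

**Theorem 1.** *(i) Suppose that the statistics have a decision-independent worst case. Then every controlled continuous convex function $g$ is piecewise affine and has at most $\dim V$ vertices.*

*(ii) Suppose that the statistics are $\pm g_1,\dots,\pm g_r$, with each $g_j$ continuous and convex. They have a decision-independent worst case if and only if $V$ is the space of all continuous functions that are affine on each simplex of some finite triangulation of $\mathcal Z$.*

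**Proof.** (i) Let $\mathcal E$ be the set of vertices of $g$. Every point of the graph of $g$ is a convex combination of graph points above $\mathcal E$. In particular, $\operatorname{conv}\mathcal E=\mathcal Z$.

Let $\sigma$ be invisible and supported in $\mathcal E$. Form $\mathbb P_\pm$ as in (4), and take $\mathbb Q$ from Lemma 1(i) for their common ambiguity set. For either sign, Strassen's theorem gives $Z\sim\mathbb P_\pm$ and $Y\sim\mathbb Q$ with $\mathbb E[Y\mid Z]=Z$. Since $g$ is controlled,

$$\mathbb E[g(Y)]=\sup_{\mathbb P}\mathbb E_{\mathbb P}[g]\le\mathbb E[g(Z)].$$

Together with Jensen's inequality, this yields $\mathbb E[(Y,g(Y))\mid Z]=(Z,g(Z))$. The right-hand side is an extreme point, so $Y=Z$ almost surely. Thus $\mathbb P_+=\mathbb Q=\mathbb P_-$, and $\sigma=0$.

The evaluations at points of $\mathcal E$ are therefore linearly independent on $V$. Hence $|\mathcal E|\le\dim V$, $\mathcal Z$ is a polytope, and $g$ is piecewise affine. Moreover, every function on $\mathcal E$ is the restriction of a member of $V$.

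(ii) For necessity, apply (i) to $g=\sum_jg_j$. Its maximal domains of affinity, called *cells*, form a polyhedral subdivision of $\mathcal Z$ with vertex set $\mathcal E$. On a cell, $g_j=g-\sum_{l\ne j}g_l$ is both convex and concave. So every member of $V$ is affine on every cell. Since $V$ interpolates arbitrary values on $\mathcal E$, the vertices of each cell are affinely independent, and $V$ is the stated space.

For sufficiency, give each vertex of the triangulation the mass $\mathbb E_{\mathbb P^\star}[\psi]$, where $\psi\in V$ equals 1 at that vertex and 0 at the others. This defines $\mathbb Q\in\mathcal P(\mathbb P^\star)$. A convex $f$ lies below its interpolant $\tilde f\in V$, so $\mathbb E_{\mathbb P}[f]\le\mathbb E_{\mathbb P}[\tilde f]=\mathbb E_{\mathbb Q}[f]$ for all $\mathbb P\in\mathcal P(\mathbb P^\star)$. $\square$

**Remark 1.** The sufficiency argument is the classical barycentric bound. Part (i) places no condition on the other statistics. Thus, once a variance is in the list, no finite number of additional statistics gives a decision-independent worst case. For $n=1$, part (ii) says that the information must amount to absolute deviations $\mathbb E|z-c_j|$ about finitely many points. On a box, $g=0$ gives $\dim V\ge2^n$. If all marginal MADs are in the list, $g=\sum_i|z_i-\mu_i|$ gives $\dim V\ge3^n$.

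### 2.2. Best-case expectation

By Lemma 1(ii), the next result also applies to the worst case under uncertain costs.

**Theorem 2.** *Suppose that the statistics have a decision-independent best case, and that $-g$ is controlled for a continuous convex function $g$. Then $g$ is piecewise affine. Moreover, for every cell $B$ of $g$ and every affine $\ell$, the function $\mathbf 1_B\,\ell$ coincides with a member of $V$ on the union of the interiors of the cells.*

**Proof.** Let $\mathcal D$ be the set of interior points of $\mathcal Z$ at which $g$ is differentiable. It is dense in $\mathcal Z$. Let $\sigma$ be invisible and supported in $\mathcal D$, form $\mathbb P_\pm$ as in (4), and take $\mathbb Q$ from Lemma 1(ii).

For either sign, Strassen's theorem gives $Y\sim\mathbb Q$ and $Z\sim\mathbb P_\pm$ with $\mathbb E[Z\mid Y]=Y$. In particular, $Y$ lies in a compact subset of the interior of $\mathcal Z$. Let $s(y)$ be the subgradient of $g$ at $y$ of least norm. The random variable

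$$g(Z)-g(Y)-s(Y)^\top(Z-Y)$$

is nonnegative. Its expectation is $\mathbb E_{\mathbb P_\pm}[g]-\inf_{\mathbb P}\mathbb E_{\mathbb P}[g]\le0$, because $-g$ is controlled. It therefore vanishes almost surely. So $s(Y)$ is a subgradient at $Z$, that is, $s(Y)=\nabla g(Z)$. For every $a\in\mathbb R^n$ and affine $\ell$ we obtain

$$\mathbb E_{\mathbb P_\pm}[\mathbf 1\{\nabla g=a\}\,\ell]=\mathbb E[\mathbf 1\{s(Y)=a\}\,\ell(Z)]=\mathbb E_{\mathbb Q}[\mathbf 1\{s=a\}\,\ell].$$

The last expression does not depend on the sign, so $\sigma$ integrates $\mathbf 1\{\nabla g=a\}\,\ell$ to zero. As this holds for every invisible $\sigma$ on $\mathcal D$, that function agrees on $\mathcal D$ with a member of $V$.

Since $V$ is finite-dimensional, $\nabla g$ takes finitely many values on $\mathcal D$. Points with the same gradient have the same tangent plane. Hence $g$ is a maximum of finitely many affine functions on $\mathcal D$, and by continuity on $\mathcal Z$. The nonempty sets $\{z\in\mathcal D:\nabla g(z)=a\}$ are the interiors of its cells. $\square$

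**Corollary 1.** *Let $\mathcal Z=[a,b]$. Suppose that the statistics have a decision-independent best case and include $\pm g$ for a continuous, convex, non-affine $g$. Then $\dim V\ge4$. If $\dim V=4$, there is a $c\in(a,b)$ such that, apart from the values at $a$, $b$, and $c$,*

$$V=\operatorname{span}\{1,\ z,\ |z-c|,\ \mathbf 1\{z\ge c\}\}.$$

**Proof.** By Theorem 2, each cell of $g$ contributes two dimensions, and $g$ has at least two cells. If $\dim V=4$, there are exactly two cells, meeting at some $c$, and the four displayed functions span their contribution. $\square$

Thus, up to the choice of center, the $(\mu,d,\beta)$ information of PRHV19 is the only smallest information of this kind.

### 2.3. Integer recourse

For integer recourse, PRHV19 rely on approximations. Choosing other statistics does not avoid this.

**Proposition 1.** *Let $\mathcal Z=[a,b]$, $X=[a-1,a]$, and $v(x,z)=\lceil z-x\rceil^+$. For every finite list of statistics there is a $\mathbb P^\star$ such that no $\mathbb Q$ on $\mathcal Z$ with mean $\mu$ satisfies (2) with $\kappa=1$.*

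**Proof.** Choose $\dim V+1$ points of $\mathcal Z$ that are distinct from each other and from $a$ modulo 1. They carry an invisible $\sigma\ne0$. Form $\mathbb P_\pm$ as in (4), and suppose that $\mathbb Q$ exists for $\mathbb P^\star=\mathbb P_+$.

We have $\int_Xv(x,z)\,dx=z-a+1$. So the two sides of $\mathbb E_{\mathbb P_\pm}[v(x,z)]\le\mathbb E_{\mathbb Q}[v(x,z)]$ have equal integrals over $X$, and they agree for almost every $x$. Hence $\int v(x,z)\,d\sigma(z)=0$ for almost every $x$. However, this step function of $x$ has a nonzero jump in the interior of $X$ for each atom of $\sigma$, a contradiction. $\square$

## 3. Approximate decision independence for dependent parameters

From now on $\mathcal Z=[0,1]^n$ with $n\ge2$, which covers every box by rescaling. We write $\theta=1/\kappa$. Entropy $H$, relative entropy $\mathrm{KL}$, and mutual information $I$ are measured in nats; see Cover and Thomas (2006) for their standard properties.

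Consider the binary channel that transmits its input $U\in\{0,1\}$ with probability $\theta$, and otherwise outputs an independent Bernoulli$(p)$ variable:

$$\Pr\{Y=1\mid U=u\}=p+\theta(u-p).\tag{5}$$

Its capacity $C(p,\theta)$ is the maximum of $I(U;Y)$ over all distributions of $U$.

**Theorem 3.** *Let $k^*(\mu,\kappa)$ be the least number of statistics in (1) that have a decision-independent worst case within factor $\kappa$. Put*

$$C=\sum_{i=1}^nC(\mu_i,1/\kappa),\qquad\varepsilon=\min_i\min\{\mu_i,1-\mu_i\}.$$

*Then*

$$\varepsilon e^{C}-n-1\ \le\ k^*(\mu,\kappa)\ \le\ \exp\big(C+7\sqrt{C\ln n}+4\ln n+9\big).$$

*The upper bound holds with continuous statistics. In particular, if $\mu_i=p$ for all $i$, with $p\in(0,1)$ and $\kappa$ fixed, then $\frac1n\ln k^*\to C(p,1/\kappa)$.*

For example, $p=1/2$ and $\kappa=2$ give $k^*=e^{(0.1308\ldots+o(1))n}$. We prove the two bounds in Sections 3.1 and 3.2.

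### 3.1. Lower bound

The lower bound holds even if the marginals of the true distribution are prescribed.

**Proposition 2.** *For each $i$, let $\nu_i$ be a distribution on $[0,1]$ with mean $\mu_i$ and with mass at least $\varepsilon>0$ at each endpoint. For any $k$ statistics there is a $\mathbb P^\star$ with marginals $\nu_i$ such that, if $\mathcal P(\mathbb P^\star)$ has a decision-independent worst case within factor $\kappa$, then*

$$\sum_{i=1}^nC(\mu_i,1/\kappa)\le\ln\frac{k+n+1}{\varepsilon}.$$

**Proof.** We first find data under which every corner of the cube may have substantial probability. Let $N=k+n+1$ and

$$F(z)=(z,\phi_1(z),\dots,\phi_k(z)),\qquad M=\operatorname{conv}F(\{0,1\}^n).$$

Let $c$ be the centroid of $M$ in its affine hull. By the Minkowski–Radon theorem, $c-(m-c)/\dim M\in M$ for every $m\in M$ (Bonnesen & Fenchel, 1987). Since $\dim M\le N-1$, for every $u\in\{0,1\}^n$ there is an $m_u\in M$ with

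$$c=\tfrac1NF(u)+\big(1-\tfrac1N\big)m_u.$$

Thus some distribution $\mathbb S_u$ on $\{0,1\}^n$ has $\mathbb E_{\mathbb S_u}[F]=c$ and $\mathbb S_u(u)\ge1/N$.

All $\mathbb S_u$ have the same means, and hence the same Bernoulli marginals $b_i$. Let $\mathbb S'$ be the product of the distributions $(\nu_i-\varepsilon b_i)/(1-\varepsilon)$, and put $\mathbb P_u=\varepsilon\mathbb S_u+(1-\varepsilon)\mathbb S'$. These distributions have marginals $\nu_i$ and agree on all statistics. Let $\mathbb P^\star$ be any one of them. Then $\mathbb P_u\in\mathcal P(\mathbb P^\star)$ and $\mathbb P_u(u)\ge\varepsilon/N$ for every $u$.

Next, take $\mathbb Q$ from Lemma 1. Obtain $\bar{\mathbb Q}$ from $\mathbb Q$ by rounding each coordinate to 0 or 1, randomly and without bias. By (3) and Jensen's inequality, every convex $f$ satisfies

$$\mathbb E_{\mathbb P_u}[f(\mu+\theta(z-\mu))]\le\mathbb E_{\mathbb Q}[f]\le\mathbb E_{\bar{\mathbb Q}}[f].$$

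Apply Strassen's theorem and condition on $z=u$. This gives a distribution $\mathbb Q_u$ on $\{0,1\}^n$ with mean $\mu+\theta(u-\mu)$ and with $\mathbb Q_u\le(N/\varepsilon)\bar{\mathbb Q}$.

Finally, let $U_1,\dots,U_n$ be independent, with $U_i$ attaining $C(\mu_i,\theta)$, and draw $Y$ from $\mathbb Q_U$. Each pair $(U_i,Y_i)$ obeys (5) with $p=\mu_i$. By independence of the $U_i$,

$$\sum_iC(\mu_i,\theta)=\sum_i\big(H(U_i)-H(U_i\mid Y_i)\big)\le H(U)-H(U\mid Y)=I(U;Y).$$

On the other hand, $I(U;Y)\le\mathbb E[\mathrm{KL}(\mathbb Q_U\|\bar{\mathbb Q})]\le\ln(N/\varepsilon)$. $\square$

### 3.2. Upper bound

Let $\Omega=\prod_i\{0,\mu_i,1\}$ be the grid that carries the three-point distributions of PRHV19. For $z\in[0,1]^n$, let $\hat z\in\Omega$ be obtained by rounding the coordinates to adjacent grid values, independently and without bias. This rounding preserves means and MADs, and it fixes the points of $\Omega$.

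The first lemma turns a set of scenarios into a list of statistics.

**Lemma 2.** *Let $\mu\in S\subset\Omega$. Suppose that for every $z\in\Omega\setminus S$ there is a distribution $L_z$ on $S$ with mean $\mu+\theta(z-\mu)$. Define*

$$L_z=\theta\delta_z+(1-\theta)\delta_\mu\ \text{ for }z\in S,\qquad L_z=\mathbb E[L_{\hat z}]\ \text{ for }z\notin\Omega.$$

*Then the statistics $\phi_t(z)=L_z(t)$, $t\in S\setminus\{\mu\}$, are continuous. For every $\mathbb P^\star$, the distribution $\mathbb Q=\mathbb E_{\mathbb P^\star}[L_z]$ belongs to $\mathcal P(\mathbb P^\star)$ and satisfies (3).*

**Proof.** Each $\phi_t$ is the piecewise multilinear interpolant of its values on $\Omega$, so it is continuous. Every $L_z$ has mean $\mu+\theta(z-\mu)$, so $\mathbb Q$ has mean $\mu$. Moreover,

$$\mathbb E_{\mathbb Q}[\phi_t]=\theta\,\mathbb Q(t)\le\mathbb Q(t)=\mathbb E_{\mathbb P^\star}[\phi_t].$$

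Hence $\mathbb Q\in\mathcal P(\mathbb P^\star)$, which gives the first inequality in (3).

For the second, subtract a supporting affine function at $\mu$, so that $f\ge0$ and $f(\mu)=0$. By Jensen's inequality,

$$f(z)\le\sum_{t\in S\setminus\{\mu\}}\phi_t(z)\,f(\mu+\kappa(t-\mu)).$$

Take expectations under $\mathbb P\in\mathcal P(\mathbb P^\star)$ and use $\mathbb E_{\mathbb P}[\phi_t]\le\mathbb Q(t)$. $\square$

The second lemma provides a small scenario set on which many different marginals can be matched exactly.

**Lemma 3.** *Let $\pi_i$ be distributions on $\{0,\mu_i,1\}$, and let $D>0$. There is a set $S\subset\Omega$ with*

$$\ln|S|\le D+7\sqrt{D\ln n}+4\ln n+9$$

*and the following property. Whenever distributions $\rho_i$ satisfy $\rho_i\le3\pi_i$ and $\sum_i\mathrm{KL}(\rho_i\|\pi_i)\le D$, some distribution on $S$ has marginals $\rho_1,\dots,\rho_n$.*

**Proof.** See Appendix A. $\square$

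**Proof of Theorem 3.** The lower bound is Proposition 2 with $\nu_i=\text{Bernoulli}(\mu_i)$.

For the upper bound, let $\rho_{i,u}$ be the Bernoulli distribution with mean $\mu_i+\theta(u-\mu_i)$. Let $\pi_i$ be the output distribution of channel (5), with $p=\mu_i$, under a capacity-achieving input. The optimality conditions for capacity give $\mathrm{KL}(\rho_{i,u}\|\pi_i)\le C(\mu_i,\theta)$ for $u\in\{0,1\}$. For a binary channel of positive capacity, the optimal input gives each symbol probability at least $1/e$ (Silverman, 1955). Hence $\rho_{i,u}\le e\pi_i\le3\pi_i$. By convexity, both inequalities also hold for $u=\mu_i$.

Apply Lemma 3 with $D=C$. For every $z\in\Omega$ we obtain a distribution on $S$ with marginals $\rho_{i,z_i}$, and thus with mean $\mu+\theta(z-\mu)$. Lemma 2, applied to $S\cup\{\mu\}$, gives at most $|S|$ statistics with the required property. $\square$

**Corollary 2.** *Let $\kappa(\mu,k)$ be the infimum of the factors achievable with $k$ statistics. If $n\to\infty$ with $\ln k/\ln n\to\infty$ and $\ln k/n\to0$, then*

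$$\sup_{\mu\in(0,1)^n}\kappa(\mu,k)=(1+o(1))\frac{n}{e\ln k}.$$

**Proof.** Capacity is convex in the channel, and $C(0,\theta)=C(1,\theta)$. With the standard formula for the Z-channel, this gives

$$C(p,\theta)\le C(0,\theta)=\ln\big(1+\theta(1-\theta)^{(1-\theta)/\theta}\big)=(1+o(1))\,\theta/e\quad\text{as }\theta\to0.$$

Fix $\delta\in(0,1)$ and take $\theta=(1-\delta)e\ln k/n$. For large $n$, Theorem 3 gives $k^*(\mu,1/\theta)\le k$ for every $\mu$.

For the reverse inequality, let $\Pr\{U=1\}=1/e$. Let $Y^0$ and $Y$ be the outputs of (5) for $p=0$ and $p=1/n$, coupled so that they differ with probability at most $1/n$. The event $Y^0=1$ has probability $\theta/e$ and reveals that $U=1$, so $I(U;Y^0)\ge\theta/e$. Also,

$$I(U;Y^0)\le I(U;Y)+H(\mathbf 1\{Y\ne Y^0\})\le I(U;Y)+\frac{1+\ln n}{n}.$$

Proposition 2 with $\mu_i=\varepsilon=1/n$ now yields $n\theta/e\le\ln(k+n+1)+2\ln n+1$. $\square$

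**Remark 2.** The lower bounds cover exact expectations, but Lemma 2 uses inequalities. A simple construction with exact expectations is as follows. Split the parameters into $B$ groups of nearly equal size, and prescribe all multilinear moments within each group. Let $\mathbb Q$ be the product of the groups' corner distributions from Frauendorfer (1988). It belongs to the ambiguity set. Write $(z-\mu)_b$ for $z-\mu$ with the coordinates outside group $b$ set to zero. For convex $f$ and any $\mathbb P$ in the ambiguity set,

$$\mathbb E_{\mathbb P}[f]\le\frac1B\sum_b\mathbb E_{\mathbb P}[f(\mu+B(z-\mu)_b)]\le\frac1B\sum_b\mathbb E_{\mathbb Q}[f(\mu+B(z-\mu)_b)]\le\mathbb E_{\mathbb Q}[f(\mu+B(z-\mu))].$$

The middle step is Frauendorfer's bound, and the other two follow from Jensen's inequality. In the regime of Corollary 2, this gives the factor $(1+o(1))\,n/\log_2k$. For the least favorable mean, it is optimal up to a factor $e\ln2+o(1)$, where $e\ln 2<1.89$.

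## 4. Mean-MAD information without independence

We now return to the marginal information of PRHV19. Fix $p\in(0,1)$ and $0<d\le2p(1-p)$, and let every parameter have mean $p$ and MAD $d$. Under independence the factor is 1. We replace independence by $k$ statistics of our choice and consider

$$\{\mathbb P\in\mathcal P(\mathbb P^\star):\ \mathbb E_{\mathbb P}|z_i-p|\le d,\ i=1,\dots,n\}.\tag{6}$$

Let $\kappa_{p,d}(n,k)$ be the infimum of all $\kappa$ for which some $k$ statistics give (6) a decision-independent worst case within factor $\kappa$, for every $\mathbb P^\star$ with means $p$ and MADs $d$.

**Theorem 4.** *For all $n\ge2$ and $k\ge0$,*

$$\kappa_{p,d}(n,k)\ge\sqrt{\frac{n}{2\ln\big(2(k+2n+1)/d\big)}}.\tag{7}$$

*If $p$ and $d$ are fixed and $n\to\infty$ with $\ln k/\ln n\to\infty$ and $\ln k/n\to0$, then*

$$\kappa_{p,d}(n,k)=(1+o(1))\sqrt{\frac{n}{8p(1-p)\ln k}}.\tag{8}$$

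**Proof.** For $0<s\le2p(1-p)$, let $\nu_s$ be the distribution on $\{0,p,1\}$ with

$$\nu_s(0)=\frac{s}{2p},\qquad\nu_s(1)=\frac{s}{2(1-p)}.$$

It has mean $p$, MAD $s$, and variance $s/2$.

*Lower bounds.* The set (6) is of the form (1) with $k+n$ statistics. Proposition 2, with marginals $\nu_d$ and $\varepsilon=d/2$, gives

$$nC(p,\theta)\le\ln\big(2(k+2n+1)/d\big).$$

Use a uniform input in (5). The two conditional means of the output then differ from its overall mean by $\theta/2$. Pinsker's inequality gives $C(p,\theta)\ge\theta^2/2$, which proves (7). In the regime of (8) this forces $\theta\to0$, and a second-order expansion of the relative entropy gives

$$C(p,\theta)\ge(1+o(1))\frac{(\theta/2)^2}{2p(1-p)}.$$

This proves the lower bound in (8).

*Upper bound.* The scenarios must now respect the MAD bounds. We therefore represent each grid point by scenarios whose dispersion is adapted to that point.

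Fix $\delta\in(0,1)$ and define $\theta$ by $n\theta^2=(1-\delta)\,8p(1-p)\ln k$. Then $\theta\to0$ and $\eta:=\sqrt\theta/(p(1-p))\to0$. Assume that $\eta\le1/2$. For $z\in\Omega$ put

$$\bar z=\frac1n\sum_iz_i,\qquad \tau(z)=\frac1n\sum_i(z_i-\bar z)^2,\qquad s=s(z)=2p(1-p)\max\{4\tau(z),\sqrt\theta\}.$$

Since $\tau(z)\le1/4$, the distribution $\nu_s$ is well defined. For $y\in\{0,p,1\}$ let

$$\rho_i(y)=\nu_s(y)\Big(1+\frac{2\theta(z_i-p)(y-p)}{s}\Big),\qquad\pi(y)=\nu_s(y)\Big(1+\frac{2\theta(\bar z-p)(y-p)}{s}\Big).$$

The factors in parentheses lie in $[1-\eta,1+\eta]$. Hence $\rho_i$ and $\pi$ are distributions, $\rho_i\le3\pi$, and $\rho_i$ has mean $p+\theta(z_i-p)$.

By Taylor's theorem, $r\ln r-r+1\le(r-1)^2/(2\min\{r,1\})$. Therefore

$$\mathrm{KL}(\rho_i\|\pi)\le\frac{1+\eta}{2(1-\eta)}\sum_{y:\,\pi(y)>0}\frac{(\rho_i(y)-\pi(y))^2}{\pi(y)}\le\frac{1+\eta}{(1-\eta)^2}\cdot\frac{\theta^2(z_i-\bar z)^2}{s}.$$

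Summing over $i$ and using $s\ge8p(1-p)\tau(z)$, we get

$$\sum_i\mathrm{KL}(\rho_i\|\pi)\le D:=\frac{1+\eta}{(1-\eta)^2}(1-\delta)\ln k.$$

The distribution $\pi$ depends only on the numbers of zeros and ones in $z$, so it takes at most $(n+1)^2$ values. Apply Lemma 3 to each of them, and let $S$ be the union of the resulting sets and $\{\mu\}$. Since $\ln n=o(\ln k)$, we have $|S|\le k$ for large $n$. For $z\in\Omega\setminus S$, let $L_z$ be a distribution on $S$ with marginals $\rho_i$. Lemma 2 now provides the statistics and a distribution $\mathbb Q$.

It remains to check the MADs. For $z\in\Omega\setminus S$, the expectation of $|y_i-p|$ under $y\sim L_z$ is at most $(1+\eta)s(z)$. For $z\in S$ it is at most $\theta$. Furthermore,

$$s(z)\le2\tau(z)+\frac{\sqrt\theta}{2}\le\frac2n\sum_i(z_i-p)^2+\frac{\sqrt\theta}2.$$

If $z\sim\mathbb P^\star$, then $\hat z$ has marginals $\nu_d$, so $\mathbb E[s(\hat z)]\le d+\sqrt\theta/2$. Thus every MAD of $\mathbb Q$ is at most $d/\gamma$, where

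$$\gamma=\frac{d}{(1+\eta)(d+\sqrt\theta/2)+\theta}=1-o(1).$$

Consequently $\mathbb Q'=\gamma\mathbb Q+(1-\gamma)\delta_\mu$ belongs to the set (6). For convex $f$ and every $\mathbb P$ in that set, Lemma 2 and convexity give

$$\mathbb E_{\mathbb P}[f]\le\mathbb E_{\mathbb Q}\Big[f\Big(\mu+\frac{z-\mu}{\theta}\Big)\Big]\le\mathbb E_{\mathbb Q'}\Big[f\Big(\mu+\frac{z-\mu}{\gamma\theta}\Big)\Big].$$

Hence $\kappa_{p,d}(n,k)\le1/(\gamma\theta)$ for large $n$. Letting $\delta\downarrow0$ completes the proof. $\square$

**Remark 3.** The leading term in (8) does not depend on $d$. For symmetric marginals it equals $\sqrt{n/(2\ln k)}$. By (7), for fixed $d$ any polynomial number of statistics leaves a factor of order at least $\sqrt{n/\ln n}$. This includes all covariances, or all cross moments up to a fixed degree.

## 5. Conclusion

We have shown that the decision-independent distributions of PRHV19 rest on assumptions that are hard to weaken. A continuous convex dispersion measure must be piecewise affine, and the best case requires the probabilities of its pieces. Without independence, a fixed inflation factor requires exponentially many moment inequalities when the means stay away from the boundary, at a rate given by a channel capacity.

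These statements concern the class of all recourse models. The models that witness the lower bounds may be large, and structured classes such as supermodular ones can avoid them. We have not determined the exponential rate when only exact expectations are allowed, nor the rate for fixed $\kappa>1$ when the MADs must be among the statistics.

## Appendix A. Proof of Lemma 3

Let $\lambda=\min\{1,\sqrt{\ln n/D}\}$ and

$$\alpha=n^{-2/\lambda}\exp\big(-(1+5\lambda)(D+\ln3)\big).$$

Let $u_i$ be uniform on $\{0,\mu_i,1\}$. Put $\pi_i'=(1-\frac1n)\pi_i+\frac1nu_i$, and let $\pi'$ be the product of the $\pi_i'$.

*Choice of $S$.* The separable functions $g(y)=\sum_ig_i(y_i)$ on $\Omega$ form a linear space of dimension $2n+1$. The sets $\{g\ge0\}$ therefore have VC dimension at most $2n+1$. By the lemma of Sauer (1972), there are at most $(3^n+1)^{2n+1}<e^{4n^2}$ of them.

Draw $\lceil4n^2/\alpha\rceil$ independent points from $\pi'$. A given set of $\pi'$-measure at least $\alpha$ is missed with probability at most $e^{-4n^2}$. Hence some sample $S$ meets every set $\{g\ge0\}$ of measure at least $\alpha$. Its size satisfies

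$$\ln|S|\le\ln(5n^2)+\frac2\lambda\ln n+(1+5\lambda)(D+\ln3)\le D+7\sqrt{D\ln n}+4\ln n+9.$$

Here we used $\lambda D\le\sqrt{D\ln n}$, $\ \lambda^{-1}\ln n\le\sqrt{D\ln n}+\ln n$, and $\ln5+6\ln3<9$.

*Separation.* Suppose that the $\rho_i$ satisfy the hypotheses, but that no distribution on $S$ has these marginals. By the separation theorem, some separable $g$ has $\sum_i\mathbb E_{\rho_i}[g_i]=0$ and $g<0$ on $S$. We show that $A=\{g\ge0\}$ has $\pi'(A)\ge\alpha$, which contradicts the choice of $S$.

Let $y^*$ maximize $g$ on $\Omega$, and put $g^*=g(y^*)\ge0$. Let $\rho'$ be the product of the distributions $\rho_i'=(1-\frac1n)\rho_i+\frac1n\delta_{y_i^*}$. Then $\mathbb E_{\rho'}[g]=g^*/n$. If $g^*>0$, the inequality $g\le g^*\mathbf 1_A$ gives $\rho'(A)\ge1/n$. If $g^*=0$, then $\rho'(A)=1$.

*Change of measure.* We have $\rho_i'\le3\pi_i'$. By joint convexity of relative entropy, $\sum_i\mathrm{KL}(\rho_i'\|\pi_i')\le D+\ln3$. For $0\le r\le3$,

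$$r^{1+\lambda}-1-(1+\lambda)(r-1)\le\lambda(1+5\lambda)(r\ln r-r+1).$$

Indeed, both sides vanish at $r=1$ together with their first derivatives. Their second derivatives are ordered because $(1+\lambda)3^\lambda\le1+5\lambda$ for $\lambda\in[0,1]$.

Substitute $r=\rho_i'/\pi_i'$ and take expectations under $\pi_i'$. This gives

$$\mathbb E_{\pi_i'}\big[(\rho_i'/\pi_i')^{1+\lambda}\big]\le1+\lambda(1+5\lambda)\,\mathrm{KL}(\rho_i'\|\pi_i').$$

Multiplying over $i$, we obtain

$$\mathbb E_{\pi'}\big[(\rho'/\pi')^{1+\lambda}\big]\le\exp\big(\lambda(1+5\lambda)(D+\ln3)\big).$$

Finally, Hölder's inequality yields

$$n^{-2}\le\rho'(A)^{1+\lambda}\le\pi'(A)^\lambda\,\mathbb E_{\pi'}\big[(\rho'/\pi')^{1+\lambda}\big],$$

so that $\pi'(A)\ge\alpha$. $\square$
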